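# MULTICLASS TOTAL VARIATION CLUSTERING WITHOUT A MAJORITY IN EVERY ROW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well a minimizer of the $K$-class total variation (TV) relaxation approximates a minimum multiway cut. Berger, Dittrich, and Matz proved exactness if every row of the minimizer has an entry greater than $1/2$. We extend this to a bound for arbitrary minimizers. Suppose that each row without such an entry has largest entry at most $\theta<1/2$ and remaining entries at most $\beta\le\theta$. Then a deterministic rounding yields a cut within a factor $1+\kappa$ of the TV minimum, where $\kappa=\beta/(\frac12-\theta)$. Nodes that violate this assumption add only the weight of their boundary edges. The coefficient of $\kappa$ is optimal if $K$ is unrestricted, since even the minimum cut can exceed the TV minimum by a factor $1+\kappa-O(\kappa^{3/2})$.

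We also treat rows close to a tie. If all rows without a majority are exact two-way ties, the worst ratio of minimum cut to TV minimum is exactly $8(K-1)/(7K-6)$. If every row has an entry of at least $a\le 1/2$, the ratio is at most $4/(3+a^2)$.

## 1. INTRODUCTION

TV minimization is a standard convex model for clustering the nodes of a graph [1–3]. In the semi-supervised setting it relaxes the minimum multiway cut problem, which is NP-hard for $K\ge3$ clusters [4]. Berger, Dittrich, and Matz use it to update the clusters of a dynamic graph. They prove that rounding a minimizer gives a minimum cut provided that each row has an entry greater than $\frac12$ [1, Thm. 1]. Other exactness results impose conditions on a dual solution [3] or require the optimal cut to be stable under changes of the weights [5]. The theorem in [1] gives no information once a single row lacks a majority.

In that case one can resort to approximation algorithms, since the TV problem coincides with the relaxation of Călinescu, Karloff, and Rabani [6]. The worst ratio of minimum cut to relaxed value, called the integrality gap, is $12/11$ for $K=3$ [7, 8]. For general $K$, the rounding schemes of [6, 7, 9, 10] led to the upper bound $1.2787$ [11], and a bound below $1.275$ is announced in [12]. Lower bounds were obtained in [12–15]. The strongest one shows that the gap exceeds $1.2325$ for large $K$ [15]. These bounds concern arbitrary instances and do not improve when the minimizer nearly satisfies the condition of [1].

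In this paper we give guarantees that do. Our main result applies to every minimizer and contains [1, Thm. 1] as a special case. It shows that rows whose mass is spread over many clusters are almost harmless, and we determine their worst-case cost to first order. Two further results cover rows with a large entry that falls short of a strict majority. The resulting factors lie below the general lower bound $1.2325$ in three cases:

- the parameter $\kappa$ is at most $0.23$;
- all rows without a majority are two-way ties;
- every row has an entry of at least $\frac12$.

We do not improve the worst-case factor for unrestricted minimizers.

## 2. TV BASED CLUSTERING AND MINIMUM CUTS

### Problem formulation

Consider an undirected graph with nodes $\mathcal V=\{1,\dots,N\}$, edge set $\mathcal E$, and weights $W_{ij}\ge0$. We are given disjoint sets $\mathcal L_1,\dots,\mathcal L_K$ of labelled nodes. A partition $\mathcal V_1,\dots,\mathcal V_K$ of $\mathcal V$ is admissible if $\mathcal L_k\subset\mathcal V_k$ for all $k$. Its cut is the total weight of the edges between different clusters, and $\mathrm{OPT}$ denotes the smallest cut of an admissible partition.

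Let $\mathcal Q$ be the set of $N\times K$ matrices $\mathbf X$ whose rows $\mathbf x_i$ are probability vectors, with $\mathbf x_i=\mathbf e_k$ for $i\in\mathcal L_k$. With $d(\mathbf x,\mathbf y)=\frac12\|\mathbf x-\mathbf y\|_1$, the relaxation reads

$$\mathrm{TV}^*=\min_{\mathbf X\in\mathcal Q}\mathrm{TV}(\mathbf X),\qquad \mathrm{TV}(\mathbf X)=\sum_{\{i,j\}\in\mathcal E}W_{ij}\,d(\mathbf x_i,\mathbf x_j).\tag{1}$$

Both objectives agree with those of [1] up to constant factors. In our normalization the TV of an indicator matrix equals its cut, so $\mathrm{TV}^*\le\mathrm{OPT}$.

For a set $A$ of clusters we write $\mathbf x(A)$ for the sum of the entries of $\mathbf x$ indexed by $A$, and we abbreviate $\mathbf x(\{k\})$ to $\mathbf x(k)$. Probability vectors satisfy

$$d(\mathbf x,\mathbf y)=\sum_l\big(\mathbf x(l)-\mathbf y(l)\big)_+\ \ge\ \mathbf x(A)-\mathbf y(A).\tag{2}$$

### Majority rounding

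Let $\hat{\mathbf X}$ be a minimizer of (1). Fix a level $\tau\in(0,1)$ such that no row has two entries greater than $\tau$. The choice $\tau=\frac12$ is always possible. Given $0\le\beta\le\theta<\tau$, we call a node, and also its row,

- *decided* if the row has an entry greater than $\tau$;
- *diffuse* if its largest entry is at most $\theta$ and all other entries are at most $\beta$;
- *exceptional* otherwise.

*Majority rounding* puts each decided node into the cluster of its largest entry and all other nodes into $\mathcal V_1$. Labelled nodes are decided, so the partition is admissible.

**Theorem 1.** *Let $\hat{\mathbf X}$ be a minimizer of (1), let $\tau,\beta,\theta$ be as above, and let $\mathcal M$ be the set of exceptional nodes. Then majority rounding satisfies*

$$\mathrm{cut}\ \le\ (1+\kappa)\,\mathrm{TV}^*+\sum_{i\in\mathcal M}\sum_{j\notin\mathcal M}W_{ij},\qquad \kappa=\frac{\beta}{\tau-\theta}.\tag{3}$$

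*In particular, if there are no exceptional nodes, the cut is at most $(1+\kappa)\,\mathrm{OPT}$.*

If every node is decided, we may take $\beta=\theta=0$ and obtain a minimum cut. For $\tau=\frac12$ this is [1, Thm. 1], and for other levels it also follows from complementary slackness. The new content of (3) concerns undecided nodes.

The factor $1+\kappa$ depends neither on the number of diffuse nodes nor on the weight of their edges. For example, $\tau=\frac12$, $\theta=0.1$, and $\beta=0.02$ give the factor $1.05$. Edges inside $\mathcal M$ do not enter the additive term. The rounding does not depend on $\beta$ and $\theta$, so these can be chosen afterwards to minimize the bound.

For $\tau=\frac12$, a diffuse row can exist only if $\kappa>2/(K-1)$. The multiplicative term is therefore of interest for many clusters, while the additive term is relevant for every $K$.

The proof, given in the Appendix, develops the perturbation argument of [1]. The new step is to perturb $\hat{\mathbf X}$ along a clipped copy of itself. An edge from a diffuse node to a decided node must remove much mass from small entries, and optimality limits the total weight of such edges.

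The next result shows that the loss $\kappa$ is inherent in the relaxation.

**Theorem 2.** *Let $t\ge g\ge4$ be integers and set*

$$\tau=\tfrac12,\qquad \beta=\frac1{2t+1},\qquad \theta=(t+1-g)\beta,$$

*so that $\kappa=1/(g-\frac12)$. For every sufficiently large even $K$ there is an instance that has a minimizer without exceptional nodes and satisfies*

$$\mathrm{OPT}\ \ge\ \Big(1+\frac1g-\frac{10}{g^{3/2}}\Big)\,\mathrm{TV}^*.$$

Thus no rounding method can replace $1+\kappa$ in (3) by $1+c\kappa$ with a constant $c<1$. By varying $t/g$, this holds with $\theta$ arbitrarily close to any prescribed value in $[0,\frac12]$. We do not claim that the additive term in (3) is optimal.

### Rows close to a tie

For $\tau=\frac12$, the factor in (3) grows without bound as $\theta$ approaches $\frac12$. In this regime we use randomized rounding, starting with exact ties.

**Theorem 3.** *Let $K\ge3$, and suppose that each row of a minimizer of (1) has either an entry greater than $\frac12$ or two entries equal to $\frac12$. Then a randomized rounding yields an admissible partition with expected cut at most*

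$$\frac{8(K-1)}{7K-6}\,\mathrm{TV}^*.$$

*For every $K\ge3$ there is an instance with such a minimizer for which $\mathrm{OPT}$ equals this bound.*

For $K=3$ the factor is $16/15$, compared with $12/11$ in general. For every $K\ge3$ it is smaller than the general lower bound $6/(5+\frac1{K-1})$ of [14]. The extremal instance is due to Freund and Karloff [13]. Our contribution is the reduction to a half-integral minimizer. The subsequent rounding is a variant of the threshold scheme in [6], and its analysis may well be folklore.

The last result only requires a lower bound on the largest entry of each row.

**Theorem 4.** *Let $0<a\le\frac12$, and suppose that every row of $\mathbf X\in\mathcal Q$ has an entry of at least $a$. Then a randomized rounding yields an admissible partition with expected cut at most*

$$\frac{4}{3+a^2}\,\mathrm{TV}(\mathbf X).$$

The proof adapts the $4/3$-approximation of Buchbinder, Naor, and Schwartz [9], which is the limiting case $a=0$. We observe that thresholds below $a$ can be used twice as often without increasing the bound.

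For $a\ge\frac25$ the factor is below $1.266$ and improves on [11, 12] for large $K$. For $a=\frac12$ it equals $16/13<1.2308$, which no rounding can guarantee on general instances [15]. Together with Theorem 3, this describes what happens when the condition "greater than $\frac12$" in [1] is weakened to "at least $\frac12$". The integrality gap, taken over all $K$, jumps from $1$ to a value between $8/7$ and $16/13$.

## 3. EXAMPLES

We now describe the instances for Theorems 2 and 3. Each has one labelled node per cluster. Their properties are verified in the Appendix.

### Ties

The graph of [13] has one unlabelled node for each pair $\{k,l\}$ of clusters. This node is joined to the labelled nodes $k$ and $l$ with weight $1$. Two pair nodes that share a cluster are joined with weight $3/(2K)$. The rows $\frac12(\mathbf e_k+\mathbf e_l)$ form a minimizer.

This example also shows why Theorem 1 needs optimality. Moving each of these rows slightly toward $\mathbf e_k$ or $\mathbf e_l$ gives a feasible matrix with strict majorities and nearly the same TV. Hence an analysis that uses only feasibility cannot give a factor below $8(K-1)/(7K-6)$, even if all nodes are decided.

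### Diffuse rows

With the parameters of Theorem 2, let

$$s=t+g,\qquad w=t/g,\qquad \gamma=w\sqrt g .$$

Split the $K=2m$ clusters, where $m>s$, into two sets $P$ and $R$ of size $m$. The unlabelled nodes and their rows in $\hat{\mathbf X}$ are as follows.

| node | indices | row |
|---|---|---|
| $x_{kT}$ | $k\in P$, $T$ a $t$-subset of $R$ | $(t+1)\beta\,\mathbf e_k+\beta\sum_{l\in T}\mathbf e_l$ |
| $z_{kS}$ | $k\in P$, $S$ an $s$-subset of $R$ | $\theta\,\mathbf e_k+\beta\sum_{l\in S}\mathbf e_l$ |
| $u_{kk'}$ | $k,k'\in P$, $k\ne k'$ | $(t+1)\beta\,\mathbf e_k+t\beta\,\mathbf e_{k'}$ |

The $z$-nodes are diffuse. All other nodes are decided because $(t+1)\beta>\frac12$.

To define the weights, draw an ordered pair $k\ne k'$ from $P$, an $s$-subset $S$ of $R$, and a $t$-subset $T$ of $S$, all uniformly. For $\mathbf Y\in\mathcal Q$, let $\mathbf x,\mathbf x',\mathbf z,\mathbf z',\mathbf u$ be its rows at the nodes $x_{kT},x_{k'T},z_{kS},z_{k'S},u_{kk'}$. Set

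$$\begin{aligned}
F&=\textstyle\sum_{l\in T\cup\{k\}}d(\mathbf e_l,\mathbf x)+(1+w)\,d(\mathbf x,\mathbf z)+d(\mathbf z,\mathbf z'),\\
G&=2d(\mathbf e_k,\mathbf u)+2d(\mathbf e_{k'},\mathbf u)+d(\mathbf u,\mathbf x)+d(\mathbf u,\mathbf x'),\\
H&=2d(\mathbf e_k,\mathbf u)+2d(\mathbf e_{k'},\mathbf u)+d(\mathbf u,\mathbf z)+d(\mathbf u,\mathbf z')+2d(\mathbf z,\mathbf z'),\\
I&=\textstyle\sum_{l\in T\cup\{k\}}d(\mathbf e_l,\mathbf x)+\sum_{l\in S\cup\{k\}}d(\mathbf e_l,\mathbf z).
\end{aligned}$$

The weight of an edge is the coefficient of its length in

$$\mathrm{TV}(\mathbf Y)=\mathbb E\big[F+\gamma(G+H)+\eta I\big],\qquad \eta=\frac{t+4\gamma}{m-t}.\tag{4}$$

In a good partition, $G$ forces most nodes $x_{kT}$ into cluster $k$, and $H$ forces most nodes $z_{kS}$ out of it. The term $F$ then exceeds its relaxed value by about $w$. The small term $\eta I$ makes $\hat{\mathbf X}$ exactly optimal. The pair nodes are inspired by [13], and our optimality certificate is an LP dual solution, comparable to the label flows of [15].

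## 4. CONCLUSIONS

We extended the majority criterion of [1] to a bound for every TV minimizer. Diffuse rows cost a factor $1+\kappa$, which is optimal to first order for an unrestricted number of clusters. The remaining undecided rows cost at most the weight of their boundary edges. We also determined the exact gap when all undecided rows are two-way ties. For minimizers whose rows all have an entry of at least $\frac12$, the exact gap within $[8/7,16/13]$ remains open.

## Appendix: Proof of Theorem 1

For an ordered pair $(i,j)$ of nodes, let $\mathcal A_{ij}$ be the family of sets $A$ with

$$\{l:\hat X_{il}>\hat X_{jl}\}\subset A\subset\{l:\hat X_{il}\ge\hat X_{jl}\}.$$

Each such set attains equality in (2) for $(\hat{\mathbf x}_i,\hat{\mathbf x}_j)$. For a real $N\times K$ matrix $\mathbf U$ with rows $\mathbf u_i$, define

$$g_{ij}(\mathbf U)=\min_{A\in\mathcal A_{ij}}\big(\mathbf u_i(A)-\mathbf u_j(A)\big).$$

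This function of $\mathbf U$ is positively homogeneous and superadditive. If $U_{il}=f(\hat X_{il})$ for a nondecreasing function $f$, then

$$g_{ij}(\mathbf U)=\sum_l(U_{il}-U_{jl})_+.\tag{5}$$

**Lemma 1.** *Let $\hat{\mathbf X}$ be a minimizer of (1) and let $\mu>0$. Suppose that $U_{il}=0$ whenever $\hat X_{il}=0$, that every row of $\mathbf U$ sums to at least $\mu$, and that $\mathbf u_i=\mu\mathbf e_k$ for $i\in\mathcal L_k$. Then*

$$\sum_{\{i,j\}\in\mathcal E}W_{ij}\min\{g_{ij}(\mathbf U),g_{ji}(\mathbf U)\}\le\mu\,\mathrm{TV}^*.$$

*Proof.* Let $\mathbf Z=(1+\varepsilon\mu)\hat{\mathbf X}-\varepsilon\mathbf U$. Choose $\varepsilon>0$ so small that $\mathbf Z$ is nonnegative and all strict inequalities $\hat X_{il}>\hat X_{jl}$ also hold for $\mathbf Z$. Then

$$\begin{aligned}D_{ij}:=\sum_l(Z_{il}-Z_{jl})_+&=\max_{A\in\mathcal A_{ij}}\big(\mathbf z_i(A)-\mathbf z_j(A)\big)\\&=(1+\varepsilon\mu)\,d(\hat{\mathbf x}_i,\hat{\mathbf x}_j)-\varepsilon\,g_{ij}(\mathbf U).\end{aligned}$$

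The deficits $r_i=1-\sum_lZ_{il}$ are nonnegative, and the rows of labelled nodes are unchanged. Adding $r_i$ to the first entry of row $i$ therefore gives a matrix $\mathbf Z'\in\mathcal Q$. (The deficit plays the role of the extra label in [14].) Since $r_i-r_j=D_{ji}-D_{ij}$, we have

$$d(\mathbf z'_i,\mathbf z'_j)\le D_{ij}+(r_i-r_j)_+=\max\{D_{ij},D_{ji}\}.$$

Summing over the edges gives

$$\mathrm{TV}^*\le\mathrm{TV}(\mathbf Z')\le(1+\varepsilon\mu)\,\mathrm{TV}^*-\varepsilon\sum_{\{i,j\}\in\mathcal E}W_{ij}\min\{g_{ij}(\mathbf U),g_{ji}(\mathbf U)\},$$

which is the claim. ∎

We apply the lemma with

$$\mathbf U=\mathbf B+\lambda\mathbf C,\qquad \lambda=\frac1{\tau-\theta},\qquad \mu=1+\lambda\beta=1+\kappa.$$

Here $C_{il}=\min\{\hat X_{il},\beta\}$, and $\mathbf B$ has the rows

$$\mathbf b_i=\begin{cases}\mathbf e_k,& i\text{ decided with }\hat X_{ik}>\tau,\\ \mathbf 0,& i\text{ diffuse},\\ \hat{\mathbf x}_i,& i\text{ exceptional}.\end{cases}$$

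The conditions on the zero entries and on the labelled nodes clearly hold. Every row of $\mathbf C$ sums to at least $\beta$, so the row sums of $\mathbf U$ are at least $\mu$ at decided and exceptional nodes. At a diffuse node $j$, only the largest entry can be clipped, and it loses at most $\theta-\beta$. Hence

$$\sum_lC_{jl}\ge1-\theta+\beta.\tag{6}$$

Since $\lambda(1-\theta)\ge1$, this row of $\mathbf U$ also sums to at least $\mu$.

It remains to bound $h_{ij}=\min\{g_{ij}(\mathbf U),g_{ji}(\mathbf U)\}$ from below. We use

$$g_{ij}(\mathbf U)\ge g_{ij}(\mathbf B)+\lambda g_{ij}(\mathbf C),$$

where $g_{ij}(\mathbf C)\ge0$ by (5). We also use the following observation. If $i$ is decided for cluster $k$ and $j$ is not, then $\hat X_{ik}>\tau\ge\hat X_{jk}$. Thus $k$ belongs to every set in $\mathcal A_{ij}$ and to no set in $\mathcal A_{ji}$. There are five cases.

1. *Both nodes are decided, for different clusters.* The observation gives $g_{ij}(\mathbf B)=g_{ji}(\mathbf B)=1$, so $h_{ij}\ge1$.

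2. *Node $i$ is decided for $k$ and node $j$ is diffuse.* Here $g_{ij}(\mathbf B)=1$ and $g_{ji}(\mathbf B)=0$. By (5), (6), and $C_{jk}\le\beta$,
$$g_{ji}(\mathbf C)\ge\sum_{l\ne k}(C_{jl}-C_{il})\ge(1-\theta)-(1-\hat X_{ik})>\tau-\theta.$$
Therefore $h_{ij}\ge1$.

3. *Node $i$ is decided and node $j$ is exceptional.* The quantities $g_{ij}(\mathbf B)$ and $g_{ji}(\mathbf B)$ have the form $1-\hat{\mathbf x}_j(A)$ and $\hat{\mathbf x}_j(A')$, respectively. Thus $h_{ij}\ge0$.

4. *One node is exceptional and the other is diffuse.* The rows of $\mathbf B$ are nonnegative and sum to at most $1$, so $h_{ij}\ge-1$.

5. *Both nodes are decided for the same cluster, both are diffuse, or both are exceptional.* Then $g_{ij}(\mathbf B)=g_{ji}(\mathbf B)$ equals $0$ or $d(\hat{\mathbf x}_i,\hat{\mathbf x}_j)$, so $h_{ij}\ge0$.

Let $\omega_n$ be the total weight of the edges in case $n$. Lemma 1 gives $\omega_1+\omega_2-\omega_4\le(1+\kappa)\mathrm{TV}^*$. Majority rounding cuts no edge of cases 4 and 5. Consequently,

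$$\mathrm{cut}\le\omega_1+\omega_2+\omega_3\le(1+\kappa)\,\mathrm{TV}^*+\omega_3+\omega_4.$$

The edges of cases 3 and 4 are exactly those with one endpoint in $\mathcal M$. This proves (3). ∎

## Appendix: Proof of Theorem 2

We use the instance (4).

**The matrix $\hat{\mathbf X}$ is a minimizer.** Note that $\beta\le\theta\le t\beta$ and $\theta+s\beta=1$. At $\hat{\mathbf X}$ we have

$$\begin{gathered}d(\mathbf x,\mathbf z)=g\beta,\qquad d(\mathbf z,\mathbf z')=\theta,\qquad d(\mathbf u,\mathbf z)=d(\mathbf u,\mathbf z')=1-\theta,\\ d(\mathbf u,\mathbf x)=t\beta,\qquad d(\mathbf u,\mathbf x')=(t+1)\beta.\end{gathered}$$

This gives $F=t+1$, $G=3$, $H=4$, and $I=t+s$. Hence

$$\mathrm{TV}(\hat{\mathbf X})=t+1+7\gamma+\eta(t+s).\tag{7}$$

Now let $\mathbf Y\in\mathcal Q$ be arbitrary, and recall that $d(\mathbf e_l,\mathbf y)=1-\mathbf y(l)$. From (2) we obtain

$$\begin{aligned}(1+w)\,d(\mathbf x,\mathbf z)\ \ge\ &\ \mathbf x(T\cup\{k\})-\mathbf z(T\cup\{k\})\\&+w\big(\mathbf z(S\setminus T)-\mathbf x(S\setminus T)\big)\end{aligned}$$

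and $d(\mathbf z,\mathbf z')\ge\mathbf z(k)-\mathbf z'(k)$. Therefore

$$F\ge t+1+\big[w\,\mathbf z(S\setminus T)-\mathbf z(T)\big]-w\,\mathbf x(S\setminus T)-\mathbf z'(k).\tag{8}$$

Given $k$ and $S$, the bracket has mean $(wg-t)\,\mathbf z(S)/s=0$.

In $G$, apply (2) to $(\mathbf u,\mathbf x)$ with the set $\{k'\}$ and to $(\mathbf u,\mathbf x')$ with $\{k\}$. This gives

$$G\ge4-\mathbf u(\{k,k'\})-\mathbf x(k')-\mathbf x'(k)\ge3-\mathbf x(k')-\mathbf x'(k).\tag{9}$$

In $H$, apply (2) to $(\mathbf u,\mathbf z)$ and $(\mathbf u,\mathbf z')$ with $\{k,k'\}$, to $(\mathbf z,\mathbf z')$ with $\{k\}$, and to $(\mathbf z',\mathbf z)$ with $\{k'\}$. This gives

$$H\ge4-2\mathbf z(k')-2\mathbf z'(k).\tag{10}$$

Let $\xi=\mathbb E[1-\mathbf x(T\cup\{k\})]$ and $\zeta=\mathbb E[1-\mathbf z(S\cup\{k\})]$, so that $\mathbb EI=t+s+\xi+\zeta$. Given $(k,T)$, the set $S\setminus T$ is a uniform $g$-subset of $R\setminus T$. Given $(k,S,T)$, the index $k'$ is uniform on $P\setminus\{k\}$. Using also the symmetry between $k$ and $k'$, we get

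$$\begin{gathered}\mathbb E\,\mathbf x(S\setminus T)\le\frac{g\,\xi}{m-t},\qquad \mathbb E\,\mathbf x(k')=\mathbb E\,\mathbf x'(k)\le\frac{\xi}{m-1},\\ \mathbb E\,\mathbf z(k')=\mathbb E\,\mathbf z'(k)\le\frac{\zeta}{m-1}.\end{gathered}\tag{11}$$

Inserting (8)–(11) into (4) yields

$$\mathrm{TV}(\mathbf Y)\ge\mathrm{TV}(\hat{\mathbf X})+\xi\Big(\eta-\frac t{m-t}-\frac{2\gamma}{m-1}\Big)+\zeta\Big(\eta-\frac{1+4\gamma}{m-1}\Big).$$

Both parentheses are nonnegative by the choice of $\eta$. Thus (7) equals $\mathrm{TV}^*$.

**Every partition is more expensive.** Let $\mathbf Y\in\mathcal Q$ be an indicator matrix, and set $p=\mathbb E[1-\mathbf x(k)]$ and $q=\mathbb E\,\mathbf z(k)$. The first sum in $F$ is at least $t$, and $d(\mathbf x,\mathbf z)\ge\mathbf x(k)-\mathbf z(k)$. Hence

$$\mathbb EF\ge t+(1+w)(1-p-q).$$

We claim that

$$\begin{aligned}G&\ge3+(1-\mathbf x(k))(1-\mathbf x'(k'))-2\mathbf x(k')-2\mathbf x'(k),\\ H&\ge4+\mathbf z(k)\,\mathbf z'(k')-2\mathbf z(k')-2\mathbf z'(k).\end{aligned}\tag{12}$$

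The first inequality follows from (9) unless both $x$-nodes lie outside the clusters $k$ and $k'$. In that case $G\ge4$. Indeed, if the $u$-node lies in one of these two clusters, the first two terms of $G$ sum to $2$ and so do the last two. Otherwise the first two terms already sum to $4$.

The second inequality follows from (10) unless $\mathbf z=\mathbf e_k$ and $\mathbf z'=\mathbf e_{k'}$. In that case $H\ge2+1+2=5$.

For fixed $T$, let $p_T$ be the fraction of $k\in P$ for which $x_{kT}$ is not in cluster $k$. The product in the first line of (12) has conditional mean

$$\frac{p_T(mp_T-1)}{m-1}\ge p_T^2-\frac1{m-1}.$$

By Jensen's inequality, its mean is at least $p^2-\frac1{m-1}$. Conditioning on $S$ in the same way shows that the product in the second line has mean at least $q^2-\frac1{m-1}$. With (11) and $\xi,\zeta\le1$, we obtain

$$\mathbb EG\ge3+p^2-\frac5{m-1},\qquad \mathbb EH\ge4+q^2-\frac5{m-1}.$$

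Since $\gamma p^2-(1+w)p\ge-(1+w)^2/(4\gamma)$, and likewise for $q$, it follows that

$$\mathrm{OPT}\ge t+1+7\gamma+w-\frac{(1+w)^2}{2\gamma}-\frac{10\gamma}{m-1}.$$

Because $w\ge1$, we have $(1+w)^2/(2\gamma)\le2w/\sqrt g$ and $t+1+7\gamma\le w(g+8\sqrt g)$. Moreover, $\eta\to0$ as $m\to\infty$. Comparison with (7) gives

$$\liminf_{m\to\infty}\frac{\mathrm{OPT}}{\mathrm{TV}^*}\ge1+\frac{1-2/\sqrt g}{g+8\sqrt g}>1+\frac1g-\frac{10}{g^{3/2}}.\qquad∎$$

## Appendix: Proof of Theorem 3

**Upper bound.** Set $U_{il}$ to $0$, $\frac12$, or $1$ according to whether $\hat X_{il}$ is less than, equal to, or greater than $\frac12$. The hypothesis implies $\mathbf U\in\mathcal Q$. By (5), $g_{ij}(\mathbf U)=d(\mathbf u_i,\mathbf u_j)$, so Lemma 1 with $\mu=1$ gives $\mathrm{TV}(\mathbf U)\le\mathrm{TV}^*$.

Assign each node with $\mathbf u_i=\mathbf e_k$ to cluster $k$. With probability $\pi=K/(7K-6)$, assign all tied nodes to one common, uniformly chosen cluster. Otherwise, draw a uniform ordering of the clusters and assign each tied node to the earlier of its two clusters.

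Equal rows are never separated, and rows at distance $1$ are separated with probability at most $1$. All other pairs have distance $\frac12$ and are of two types.

- The rows $\mathbf e_k$ and $\frac12(\mathbf e_k+\mathbf e_l)$ are separated with probability $\pi(1-\frac1K)+\frac12(1-\pi)$.
- The rows $\frac12(\mathbf e_k+\mathbf e_l)$ and $\frac12(\mathbf e_k+\mathbf e_n)$ are separated with probability $\frac23(1-\pi)$.

Both probabilities equal $4(K-1)/(7K-6)$, which proves the bound.

**Sharpness.** Consider the first graph of Section 3 and let $\nu=3/(2K)$. For a feasible matrix with rows $\mathbf y_{kl}$ at the pair nodes, (2) gives

$$2d(\mathbf y_{kl},\mathbf y_{kn})\ge\mathbf y_{kl}(l)-\mathbf y_{kn}(l)+\mathbf y_{kn}(n)-\mathbf y_{kl}(n).$$

Insert this into the TV and collect the terms that involve $\mathbf y_{kl}$. With $\sigma=\mathbf y_{kl}(\{k,l\})$, they sum to

$$2-\sigma+\frac{K-2}2\nu\sigma-\nu(1-\sigma)=2-\nu-\frac\sigma4\ge\frac74-\nu.$$

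All these inequalities are equalities for $\mathbf y_{kl}=\frac12(\mathbf e_k+\mathbf e_l)$. These rows therefore form a minimizer, and $\mathrm{TV}^*=(K-1)(7K-6)/8$.

It remains to show $\mathrm{OPT}\ge(K-1)^2$. This bound is from [13], and we include a short argument. Call a pair node foreign if its cluster is not in its pair, and let $f$ be the number of foreign nodes. The edges at the labelled nodes contribute $\binom K2+f$ to the cut.

The other edges split into $\binom K3$ triangles, one per triple of clusters. Each triangle contributes at least $3/K$ unless all its nodes lie in one cluster. Such an uncut triangle has one foreign node if its cluster belongs to the triple, and three otherwise. Distribute one unit per uncut triangle equally among its foreign nodes. Each foreign node receives at most $1+(K-3)/3=K/3$, so at most $fK/3$ triangles are uncut. The cut is thus at least $\binom K2+\frac3K\binom K3=(K-1)^2$. ∎

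## Appendix: Proof of Theorem 4

We mix two schemes. Both respect the labelled nodes. Fix two rows $\mathbf x,\mathbf y$ of $\mathbf X$.

**Exponential clocks [9].** Draw independent standard exponential variables $E_1,\dots,E_K$. Assign a probability vector $\mathbf x$ to the cluster that minimizes $E_l/\mathbf x(l)$. Cluster $l$ is then chosen with probability $\mathbf x(l)$.

Suppose that $\mathbf x'$ arises from $\mathbf x$ by moving mass $h$ from entry $k$ to entry $n$, and let $r=1-\mathbf x(k)-\mathbf x(n)$. If $\mathbf x'$ chooses $k$, so does $\mathbf x$. If $\mathbf x$ chooses $n$, so does $\mathbf x'$. For any other $l$, both vectors choose $l$ whenever their entrywise maximum does, which happens with probability $\mathbf x(l)/(1+h)$. The two vectors therefore agree with probability at least

$$\mathbf x(k)-h+\mathbf x(n)+\frac r{1+h}\ge1-h(1+r).$$

The quantity $h(1+r)$ is the sum of the integrals of $1-\rho$ over $[\mathbf x(k)-h,\mathbf x(k)]$ and $[\mathbf x(n),\mathbf x(n)+h]$. We can pass from $\mathbf x$ to $\mathbf y$ by finitely many such moves, with each entry changing monotonically. By the union bound, the probability $p_1$ of separating $\mathbf x$ and $\mathbf y$ satisfies

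$$p_1\le\|\mathbf x-\mathbf y\|_1-\frac12\sum_l\big|\mathbf x(l)^2-\mathbf y(l)^2\big|.\tag{13}$$

**Single threshold [6].** Let $\varphi(\rho)=2\rho$ for $\rho<a$ and $\varphi(\rho)=\rho$ for $\rho\ge a$. Draw $\rho\in(0,1)$ with density $\varphi/c$, where $c=(1+a^2)/2$, and draw a uniform ordering of the clusters. Assign each row to the first cluster whose entry exceeds $\rho$, or to cluster $1$ if there is none.

Let $A_\rho$ and $B_\rho$ be the sets of clusters at which $\mathbf x$ and $\mathbf y$ exceed $\rho$. If these sets are equal, the rows are not separated. Otherwise they are separated with conditional probability at most $|A_\rho\triangle B_\rho|/|A_\rho\cup B_\rho|$. For $\rho<a$ both sets are nonempty by hypothesis, so the denominator is at least $2$. The separation probability $p_2$ thus satisfies

$$c\,p_2\le\int_0^1\rho\,|A_\rho\triangle B_\rho|\,d\rho=\frac12\sum_l\big|\mathbf x(l)^2-\mathbf y(l)^2\big|.\tag{14}$$

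Use the first scheme with probability $1/(1+c)$ and the second otherwise. By (13) and (14), the rows are separated with probability at most

$$\frac{p_1+c\,p_2}{1+c}\le\frac{2\,d(\mathbf x,\mathbf y)}{1+c}=\frac4{3+a^2}\,d(\mathbf x,\mathbf y).$$

Summing over the edges completes the proof. ∎

## REFERENCES

[1] P. Berger, T. Dittrich, and G. Matz. Clustering on Dynamic Graphs Based on Total Variation. In *Proc. Int. Conf. Sampling Theory and Applications*, 2019.

[2] X. Bresson, T. Laurent, D. Uminsky, and J. von Brecht. Multiclass Total Variation Clustering. In *Advances in Neural Information Processing Systems 26*, pages 1421–1429, 2013.

[3] E. Bae and E. Merkurjev. Convex Variational Methods on Graphs for Multiclass Segmentation of High-Dimensional Data and Point Clouds. *J. Math. Imaging and Vision*, 58(3):468–493, 2017.

[4] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The Complexity of Multiterminal Cuts. *SIAM J. Comput.*, 23(4):864–894, 1994.

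[5] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial Stable Instances of Max Cut and Minimum Multiway Cut. In *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2014.

[6] G. Călinescu, H. Karloff, and Y. Rabani. An Improved Approximation Algorithm for Multiway Cut. *J. Comput. System Sci.*, 60(3):564–574, 2000.

[7] D. R. Karger, P. Klein, C. Stein, M. Thorup, and N. E. Young. Rounding Algorithms for a Geometric Embedding of Minimum Multiway Cut. *Math. Oper. Res.*, 29(3):436–461, 2004.

[8] K. K. H. Cheung, W. H. Cunningham, and L. Tang. Optimal 3-Terminal Cuts and Linear Programming. *Math. Program.*, 106(1):1–23, 2006.

[9] N. Buchbinder, J. Naor, and R. Schwartz. Simplex Partitioning via Exponential Clocks and the Multiway-Cut Problem. *SIAM J. Comput.*, 47(4):1463–1482, 2018.

[10] A. Sharma and J. Vondrák. Multiway Cut, Pairwise Realizable Distributions, and Descending Thresholds. In *Proc. ACM Symp. Theory of Computing*, 2014.

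[11] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Improved Approximation Algorithms for Multiway Cut by Large Mixtures of New and Old Rounding Schemes. arXiv:2603.28700, 2026.

[12] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Improved Lower Bounds on the Approximability of Multiway Cut Using Sherali–Adams Relaxations. arXiv:2611.05511, 2026.

[13] A. Freund and H. Karloff. A Lower Bound of $8/(7+\frac1{k-1})$ on the Integrality Ratio of the Călinescu–Karloff–Rabani Relaxation for Multiway Cut. *Inform. Process. Lett.*, 75(1–2):43–50, 2000.

[14] H. Angelidakis, Y. Makarychev, and P. Manurangsi. An Improved Integrality Gap for the Călinescu–Karloff–Rabani Relaxation for Multiway Cut. In *Proc. Integer Programming and Combinatorial Optimization*, 2017.

[15] D. Chakarov and Y. Makarychev. An Integrality-Gap Lower Bound of 1.2325 for Minimum Multiway Cut. arXiv:2611.06957, 2026.
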